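# Minimax Rates for Learning Lagrangian Multipliers inside Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian multipliers for mixed integer linear programs are learned in order to prune branch-and-bound trees. Existing statistical guarantees, however, concern only the bound at the root. We study the bound that best-first branch-and-bound certifies when its budget runs out. From $N$ instances, a learner selects $K$ multiplier vectors to evaluate at every node and is allowed $\lambda M$ branchings. It competes with the best single vector at $M$ branchings.

Let $H$ be the range of the dual function, so that the optimal rate at the root is $H/\sqrt N$. We determine the minimax rates, up to logarithmic factors, when the number of coupling constraints is at least roughly $N$.

- Without extra branchings, the rate is $HN^{-(2^K-1)/(2^{K+1}-1)}$ for every $K$. The exponents are $1/3, 3/7, 7/15,\dots$, and about $\log_2\log N$ vectors are necessary and sufficient to recover the root rate.
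- With a single vector, the rate is $H(N^{-1/2}+(\lambda^2N)^{-1/3})$. Recovering the root rate then requires a tree $N^{1/4}$ times larger.

When both resources grow, our bounds differ by a factor $\lambda^{1/(2^{K+1}-1)}$. The upper bounds hold for arbitrary sequences of instances and depend only logarithmically on the size of the tree.

## 1 Introduction

Many large mixed integer linear programs (MILPs) become easy once a set of coupling constraints is removed. Consider an instance $P=(c,A,b,C,d)$ with

$$
\mathrm{OPT}(P)=\min\{c^\top x: x\in\mathcal X,\ Ax\ge b\},\qquad \mathcal X=\{x\in\mathbb R_+^{n_c}\times\{0,1\}^{n_b}: Cx\ge d\}.
$$

Lagrangian relaxation prices the $s$ constraints $Ax\ge b$ with multipliers $\pi\ge0$. This gives the lower bound

$$
u(\pi,P)=\min_{x\in\mathcal X}\ c^\top x+\pi^\top(b-Ax).
$$

Good multipliers are expensive to compute, which has motivated learning them from past instances (Demelas et al., 2024). Le, Nguyen and Nguyen (2026) gave this approach a statistical foundation. Suppose multipliers lie in $[0,\pi_{\max}]^s$ and constraint activities are bounded by $B$, and put $H=2B\pi_{\max}s$. They showed that the expected value of $u$ can be maximized to accuracy $\Theta(H/\sqrt N)$ from $N$ instances.

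The quantity $u(\pi,P)$ is the bound at the root of the search tree. A solver goes on to branch, and what it delivers is the bound it has proved when it stops. The two objectives can disagree: the best multiplier for the root can lose $\Omega(H)$ inside the search (Remark 6.4). The final bound is also not concave in $\pi$, so the analysis of stochastic gradient ascent does not apply. The covering argument of Le et al. does apply, but it gives $H\sqrt{s/N}$, which is vacuous when there are more coupling constraints than training instances.

We ask how many instances are needed to learn multipliers for the search itself, and how much additional solver work can replace them. There are two natural ways to spend such work. The solver can evaluate $K$ multiplier vectors at each node and keep the best bound, which is valid by weak duality. It can also branch $\lambda$ times as often.

**Contributions.** Write

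$$
\beta_K=\frac{2^K-1}{2^{K+1}-1}.
$$

1. We give a learner with excess risk $\tilde O\big(H(N^{-1/2}+\lambda^{-(1-\beta_K)}N^{-\beta_K})\big)$ (Theorem 5.3). The dimension enters only through $H$. The guarantee is a regret bound for arbitrary sequences, so it needs no stationarity.
2. For $\lambda=1$, we prove a matching lower bound for every $K$ (Theorem 5.5). Uniformly in $s$, accuracy $\epsilon H$ therefore takes $\tilde\Theta(\epsilon^{-2-1/(2^K-1)})$ instances.
3. For $K=1$, the lower bound matches for every $\lambda$. In the remaining cases it matches up to a factor $\lambda^{1/(2^{K+1}-1)}$.
4. We deduce the price of the root rate $H/\sqrt N$. It is a factor of about $\log_2\log N$ in subproblem solves if paid in multipliers, and a factor $N^{1/4}$ if paid in nodes.

These results are information-theoretic, and our optimal learner takes exponential time. A simple gradient method attains the root rate when $\lambda\ge\sqrt N$ (Proposition 6.3).

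**Technical challenges and overview.** For the upper bound, we use the fact that the final bound is an order statistic of concave functions. This lets us track any fixed multiplier to accuracy $\gamma$ with about $\gamma^{-2}$ hints, each naming one node of the search. The tracking is one-sided: a coarse tracker can occasionally beat a fine one by a large margin. Such rounds inflate the variance in a chaining argument. We show that whenever they are frequent enough to matter, putting the coarse tracker in the pool gains more than the variance costs.

For the lower bound, we hide a word of length $K$ in the instances. A multiplier corresponds to a distribution over words. The hidden word collects a reward for each of its $K$ prefixes. A multiplier chosen without knowing it collects at most one reward in total, and a pool in which every member seeks a reward pays a penalty.

**Outline.** Section 2 reviews related work, Section 3 collects tools, and Section 4 defines the model. Section 5 proves the upper and lower bounds, and Section 6 derives the trade-offs. The appendices prove the auxiliary results.

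## 2 Literature Review

**Learning Lagrangian multipliers.** The use of Lagrangian bounds in tree search is classical (Geoffrion, 1974; Fisher, 1981). Demelas et al. (2024) and Parjadis et al. (2024) learn multipliers empirically. The closest theoretical work is Le et al. (2026), whose assumptions we adopt. Their direct prediction problem is the case of one multiplier and no branching.

**Data-driven tree search.** Generalization bounds are known for branching and cutting policies (Balcan et al., 2018, 2022; Cheng and Basu, 2025) and for search heuristics (Sakaue and Oki, 2022). They rest on pseudo-dimension, which grows with the number of parameters. Balcan et al. (2021) show that larger portfolios of parameters make uniform convergence harder. We fix the benchmark and find that a larger pool makes learning easier.

**Stochastic convex optimization.** Convex problems can be learnable without uniform convergence (Shalev-Shwartz et al., 2009; Feldman, 2016; Carmon et al., 2024). Cheng et al. (2026) study related questions for integer decision variables. Our lower bound borrows Feldman's device of penalizing a random subset of nearly orthogonal vectors. It also uses the standard random construction of extractors (see Radhakrishnan and Ta-Shma, 2000).

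**Online learning.** Our hints combine the perceptron argument (Novikoff, 1962) with the conversion of mistake bounds into experts (Ben-David et al., 2009). The aggregation step is a form of algorithmic chaining (Cesa-Bianchi et al., 2017). It uses a multiscale entropy (Bubeck et al., 2018) and a second-order correction (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014). The exponents $\beta_K$ also occur in batched bandits (Perchet et al., 2016; Gao et al., 2019), where the limited resource is adaptivity.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_a^b=\min\{\max\{x,a\},b\}$. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(N\lambda M)$, and we use them for $K\le\log N$. For a quantity indexed by rounds $t\in[N]$, $\operatorname{avg}$ denotes its average over the rounds.

We use Hoeffding's inequality and the following standard fact (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose the rewards of $J$ experts lie, in each round, in an interval of length one. Then exponential weights has expected average regret at most $\sqrt{\ln J/(2N)}$.

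We also need a multiscale version, proved in Appendix A.

**Lemma 3.1 (Multiscale aggregation).** *Let $\Omega=\Omega_1\times\dots\times\Omega_J$ be finite, and let $\eta_1,\dots,\eta_J>0$. In round $t$, a learner chooses a distribution $p_t$ on $\Omega$ and then sees functions $f_{1,t},\dots,f_{J,t}$ on $\Omega$. Suppose $f_{j,t}$ depends only on the first $j$ coordinates and $\eta_j|f_{j,t}|\le1/2$. The learner can ensure that, for every $\omega\in\Omega$,*

$$
\sum_{t,j}\big(f_{j,t}(\omega)-\mathbb E_{p_t}f_{j,t}\big)\le\sum_j\Big(\eta_j\sum_tf_{j,t}(\omega)^2+\frac{\ln|\Omega_1\times\dots\times\Omega_j|}{\eta_j}\Big).
$$

## 4 Problem Settings

**Setup.** A node $v$ fixes some binary variables. Its bound $u_v(\pi,P)$ is the Lagrangian bound under these fixings, and is $+\infty$ if no point of $\mathcal X$ satisfies them. A branching rule chooses a free binary variable as a function of the instance and the node, and creates two children.

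A node with no free binary variable is a linear program, which is solved exactly. Its bound is its optimal value. For convenience, branching on such a node creates one identical child. Bounds never decrease from a node to its children.

A *pool* is a nonempty finite set $\mathbf a$ of multiplier vectors. It gives node $v$ the bound $\max_{\pi\in\mathbf a}u_v(\pi,P)$. Best-first search repeatedly branches on an open node of smallest bound, with a fixed tie-breaking rule. Let $v_0,v_1,\dots$ be the selected nodes, and define

$$
V_m(\mathbf a,P)=\text{the bound of }v_m.
$$

This is the lower bound on $\mathrm{OPT}(P)$ certified after $m$ branchings. Computing it takes at most $(2m+1)|\mathbf a|$ subproblem solves. We write $V_m(\pi,P)$ when $\mathbf a=\{\pi\}$.

**Structural assumptions.**

**Assumption 4.1.** Every instance is feasible and has a finite Lagrangian bound. Moreover, $|b_k|\le B$ and $|(Ax)_k|\le B$ for all $x\in\mathcal X$ and $k\in[s]$.

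**Assumption 4.2.** All multipliers lie in $\Pi=[0,\pi_{\max}]^s$.

Each finite $u_v(\cdot,P)$ is a minimum of affine functions and hence concave. A minimizer $x$ gives the supergradient $b-Ax$, whose norm is at most $2B\sqrt s$. At exactly solved nodes we use the supergradient zero. The product of this norm bound and the diameter of $\Pi$ is $H=2B\pi_{\max}s$.

**Objectives.** Fix positive integers $M,K,\lambda$. A possibly randomized learner maps $N$ independent instances from a distribution $\mathcal D$ to a pool $\hat{\mathbf a}$ with at most $K$ members. Its excess risk is

$$
\mathcal E(\hat{\mathbf a})=\sup_{\pi^*\in\Pi}\ \mathbb E\big[V_M(\pi^*,P)-V_{\lambda M}(\hat{\mathbf a},P)\big],
$$

where $P\sim\mathcal D$ is a fresh instance. The minimax risk is $\mathfrak R=\inf_{\hat{\mathbf a}}\sup_{\mathcal D}\mathcal E(\hat{\mathbf a})$. The supremum places no restriction on the numbers of variables and non-coupling constraints.

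## 5 Generalization Guarantee for Learning Multipliers inside Branch-and-Bound

### 5.1 Geometric Properties

**Proposition 5.1 (Order statistic).** *For every instance, every pool $\mathbf a$ and every $m\ge0$:*

1. *The distinct nodes $v_0,\dots,v_m$ have bounds at most $V_m(\mathbf a,P)$. At most $m$ nodes of the entire tree have bounds strictly below $V_m(\mathbf a,P)$.*
2. *The value $V_m(\mathbf a,P)$ is nondecreasing in $m$ and under inclusion of pools. Any two pools have values within $H$ of each other.*

*Proof.* Each branching replaces a node by children with no smaller bounds, so $V_0\le V_1\le\cdots$. After $m$ branchings, every node other than $v_0,\dots,v_{m-1}$ is open or descends from an open node. Its bound is therefore at least $V_m$. This proves the first claim.

Thus $V_m$ is the $(m+1)$-st smallest node bound. Enlarging the pool lowers no node bound, and replacing the pool changes each finite node bound by at most $H$. The second claim follows. ∎

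For the rest of Sections 5.1 and 5.2, we rescale so that $\Pi$ has diameter one, supergradients have norm at most one, and $H=1$.

Run the search with a single vector $\pi$. Let $g_0,\dots,g_{\lambda M}$ be supergradients at $\pi$ of the selected nodes, chosen by a fixed rule. Let $\bar g$ be their mean.

**Lemma 5.2 (One-sided linearization).** *Suppose $|\langle g_m,\pi^*-\pi\rangle|\le\gamma$ for all $m\le\lambda M$. Then $D=V_{\lambda M}(\pi,P)-V_M(\pi^*,P)$ satisfies*

$$
D\ge-\gamma\qquad\text{and}\qquad\min\{D,\gamma\}\ge-\langle\bar g,\pi^*-\pi\rangle-2\gamma/\lambda.
$$

*Proof.* Put $y_m=\langle g_m,\pi^*-\pi\rangle$. By Proposition 5.1 and concavity, all but at most $M$ of the $\lambda M+1$ indices satisfy

$$
V_M(\pi^*,P)\le u_{v_m}(\pi^*,P)\le u_{v_m}(\pi,P)+y_m\le V_{\lambda M}(\pi,P)+y_m.
$$

At least one such index exists, so $D\ge-\gamma$. These indices satisfy $\min\{D,\gamma\}\ge-y_m$. The others satisfy $\min\{D,\gamma\}\ge-y_m-2\gamma$. Averaging over $m$ finishes the proof. ∎

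### 5.2 Upper Bound

Set

$$
\nu=\frac{\log_2(4N)\,\ln(6N\lambda M)}{N}.
$$

**Theorem 5.3 (Regret and risk bound).** *Let $N\ge2$ and fix any branching rule. There is a randomized algorithm that chooses pools $\mathbf a_t$ of size at most $K$ from $P_1,\dots,P_{t-1}$, such that for every sequence of instances and every $\pi^*\in\Pi$,*

$$
\frac1N\sum_{t=1}^N\mathbb E\big[V_M(\pi^*,P_t)-V_{\lambda M}(\mathbf a_t,P_t)\big]\lesssim HK^2\Big(\lambda^{-(1-\beta_K)}\nu^{\beta_K}+\sqrt\nu\log N\Big).
$$

*The same bound holds for $\mathfrak R$.*

We first construct small families of trajectories that track every $\pi^*$.

Let $\gamma_j=2^{-j}$. A *hint* is a triple $(t,m,\sigma)$ with $t\in[N]$, $0\le m\le\lambda M$ and $\sigma=\pm1$. A *script of level $j\ge1$* is a set of at most $3\gamma_j^{-2}\log_2(4N)$ hints, with at most one per round. Let $\Omega_j$ be the set of these scripts. Counting gives $\ln|\Omega_j|\le3N\nu\gamma_j^{-2}$, and hence

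$$
\ln|\Omega_1\times\dots\times\Omega_j|\le4N\nu\gamma_j^{-2}.\tag{1}
$$

A script defines a trajectory starting at $\pi_1=0$. In round $t$, run the search on $P_t$ with $\pi_t$, and set

$$
\pi_{t+1}=\begin{cases}\operatorname{Proj}_\Pi(\pi_t+\sigma\gamma_jg_m)&\text{if }(t,m,\sigma)\text{ is in the script},\\ \operatorname{Proj}_\Pi(\pi_t+2^{-i}N^{-1/2}\bar g)&\text{otherwise}.\end{cases}
$$

The *phase* $i$ starts at zero and increases after every $6\gamma_j^{-2}$ hints. For a fixed script, $\pi_t$ depends only on earlier instances.

**Lemma 5.4 (Tracking).** *For every sequence of instances, every $\pi^*$ and every $j\ge1$, some script in $\Omega_j$ has the following properties, where $D_j=V_{\lambda M}(\pi_t,P_t)-V_M(\pi^*,P_t)$.*

1. *The fraction of hinted rounds is at most $3\nu\gamma_j^{-2}$.*
2. *In every unhinted round, $D_j\ge-\gamma_j$.*
3. *$\operatorname{avg}\,[D_j]_{-\gamma_j}^{\gamma_j}\ge-N^{-1/2}-2\gamma_j/\lambda-3\nu/\gamma_j$.*

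*Proof.* Whenever some $m$ satisfies $|\langle g_m,\pi^*-\pi_t\rangle|>\gamma_j$, give a hint with that $m$ and the sign of the inner product. Each hint decreases $\|\pi_t-\pi^*\|^2$ by at least $\gamma_j^2$. An unhinted step of size $\eta$ decreases it by at least $2\eta\langle\bar g,\pi^*-\pi_t\rangle-\eta^2$.

Let $Y_i$ be the sum of $\langle\bar g,\pi^*-\pi_t\rangle$ over the unhinted rounds of phase $i$. Let $n_i$ be the number of hints in that phase. Telescoping gives

$$
2\cdot2^{-i}N^{-1/2}\,Y_i+\gamma_j^2n_i\le2.\tag{2}
$$

Thus every phase has $Y_i\le2^i\sqrt N$, and a completed phase has $Y_i\le-2^{i+1}\sqrt N$. If the last phase is not phase zero, its predecessor pays for it. Hence $\sum_iY_i\le\sqrt N$.

Since $Y_i\ge-N$, at most $\frac12\log_2N$ phases are completed. The number of hints is therefore at most $3\gamma_j^{-2}\log_2(4N)$. So the hints form a script, and the first property holds. The other two follow from Lemma 5.2, using $[D_j]_{-\gamma_j}^{\gamma_j}\ge-\gamma_j$ in hinted rounds. ∎

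*Proof of Theorem 5.3.* The regret in each round is at most one, so we may assume $\nu<1$.

**Step 1: Choosing the levels in the pool.** Put

$$
\alpha=\max\{1/\lambda,\sqrt\nu\},\qquad r=\alpha^{1-\beta_K}\nu^{\beta_K},\qquad e_l=\big\lceil(1-2^{-l})\log_2(r/\nu)\big\rceil\quad(0\le l\le K).
$$

Then $r>\nu$ and $r\le\lambda^{-(1-\beta_K)}\nu^{\beta_K}+\sqrt\nu$. Using $(1-\beta_K)(1-2^{-K})=\beta_K$, we obtain

$$
\nu\,\gamma_{e_{l-1}}\gamma_{e_l}^{-2}\le4r,\qquad\alpha\gamma_{e_K}\le r.\tag{3}
$$

Deleting repeated values of $e_l$ preserves (3) and only shortens the pools. We may therefore assume $0=e_0<e_1<\dots<e_K=J$. Note that $J\lesssim\log N$.

For $e_{l-1}<j\le e_l$, define $h_j=\gamma_{e_{l-1}}$ and $\rho_j=\gamma_j/\gamma_{e_l}\ge1$. For $j\ge2$ we have $h_{j-1}\ge h_j$ and $\rho_{j-1}\le2\rho_j$. Summing geometric series gives $\sum_j\rho_j^{-1/2}\le3.5K$.

For each $k\in[J]$, define *schedule $k$* as follows. Find $l^*$ with $e_{l^*-1}<k\le e_{l^*}$, and replace $e_{l^*}$ by $k$. Call the resulting levels $0=j_0<j_1<\dots<j_K$. Put $h'_j=\gamma_{j_{l-1}}$ for $j_{l-1}<j\le j_l$. By construction and (3),

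$$
h'_k=h_k,\qquad h'_j\le\rho_kh_j,\qquad\nu h'_j\gamma_j^{-2}\le\frac{4\rho_kr}{\rho_j^2},\qquad\frac{\gamma_{j_K}}\lambda\le\rho_kr.\tag{4}
$$

**Step 2: The algorithm.** Fix a schedule. A tuple $\omega\in\Omega_1\times\dots\times\Omega_{j_K}$ proposes the pool consisting of its current multipliers at levels $j_1,\dots,j_K$.

Suppressing the round, let $X_j$ be the value of $V_{\lambda M}$ at the level-$j$ multiplier, and let $X_0$ be its value at zero. Define $S_j=X_j$ for $0\le j\le j_1$. For $l\ge2$ and $j_{l-1}<j\le j_l$, define

$$
S_j=S_{j_{l-1}}+\big[X_j-S_{j_{l-1}}\big]_0^{3h'_j}.
$$

By induction, $S_{j_K}\le\max_{l\ge1}X_{j_l}$. By Proposition 5.1, this is at most the value of the pool.

The increment $f_j=S_j-S_{j-1}$ depends only on $\omega_1,\dots,\omega_j$, and $|f_j|\le3h'_j$. Apply Lemma 3.1 to these increments with

$$
\eta_j=\min\{\sqrt\nu\,\gamma_j^{-2},\ \theta_j/h'_j\},\qquad\theta_j=\frac{\rho_j^{-3/2}}{400K},
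$$

and play the pool of a tuple drawn from $p_t$. The final algorithm runs exponential weights over the $J$ schedules, using the expected values of their pools as rewards.

From now on, $\omega$ consists of the scripts of Lemma 5.4. These do not depend on the schedule. Write $X^*=V_M(\pi^*,P_t)$. Since $S_0$ is the same for all tuples, Lemma 3.1 and (1) bound the expected average regret of schedule $k$ by

$$
-\operatorname{avg}(S_{j_K}-X^*)+\sum_{j\le j_K}\Big(\eta_j\operatorname{avg}f_j^2+\frac{4\nu\gamma_j^{-2}}{\eta_j}\Big).\tag{5}
$$

We control both terms through the *surpluses*

$$
\Delta_j=[D_j-\gamma_j]_0^{h_j},\qquad\Gamma=\max_{j\in[J]}\frac{\operatorname{avg}\Delta_j}{\rho_j}.
$$

These too are independent of the schedule.

**Step 3: Schedule $k$ collects the surplus of level $k$.** Let $\sigma_l=S_{j_l}-X^*$ for $l\ge1$. This sequence is nondecreasing, and $\sigma_1\ge-1$. If the round is unhinted at levels $j_1,\dots,j_l$, induction gives

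$$
\sigma_l\ge\min\{D_{j_l},2\gamma_{j_{l-1}}\}\ge-\gamma_{j_l}.\tag{6}
$$

Put $T=[D_{j_K}]_{-\gamma_{j_K}}^{\gamma_{j_K}}+\Delta_k$. If $\Delta_k>0$, then $T\le\gamma_k+\Delta_k\le\min\{D_k,2h_k\}$.

If no pool level is hinted, then $\sigma_K\ge T$. This follows from (6) at $l^*$ when $\Delta_k>0$, and from (6) at $K$ otherwise.

Now suppose $j_l$ is the first hinted pool level. If $l>l^*$ and $\Delta_k>0$, we still have $\sigma_K\ge\sigma_{l^*}\ge T$. In every other case, $T\le2\gamma_{j_{l-1}}$ and $\sigma_K\ge-\gamma_{j_{l-1}}$. Consequently,

$$
\sigma_K\ge T-3\sum_l\gamma_{j_{l-1}}\mathbf 1\{\text{level }j_l\text{ is hinted}\}.
$$

Averaging, and using Lemma 5.4 and (4), gives

$$
\operatorname{avg}(S_{j_K}-X^*)\ge\operatorname{avg}\Delta_k-\sqrt\nu-O(K\rho_kr).\tag{7}
$$

**Step 4: The surpluses control the variance.** If $j-1\in\{j_0,\dots,j_{K-1}\}$, then $|f_j|\le3h'_j=6\gamma_j$. Otherwise, $|f_j|\le\min\{|D_j-D_{j-1}|,3h'_j\}$.

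In the latter case, consider a round that is unhinted at levels $j$ and $j-1$. Then

$$
|D_j-D_{j-1}|\le4\gamma_j+(D_j-\gamma_j)_++(D_{j-1}-\gamma_{j-1})_+.
$$

Since $h'_j\le\rho_kh_j\le\rho_kh_{j-1}$, it follows that $|f_j|\le4\gamma_j+3\rho_k(\Delta_j+\Delta_{j-1})$. Distinguishing whether $|f_j|\le8\gamma_j$, we get

$$
f_j^2\le64\gamma_j^2+18h'_j\rho_k(\Delta_j+\Delta_{j-1}).
$$

The remaining rounds form a fraction at most $6\nu\gamma_j^{-2}$. Hence, in all cases,

$$
\operatorname{avg}f_j^2\le64\gamma_j^2+54h'_j\rho_k\rho_j\Gamma+54(h'_j)^2\nu\gamma_j^{-2}.
$$

By (4), the $j$-th summand of (5) is at most

$$
68\sqrt\nu+\rho_k\rho_j^{-1/2}\Big(\frac{54\,\Gamma}{400K}+O(Kr)\Big).
$$

**Step 5: Completing the proof.** Sum the last bound over $j$ and apply (7). For an absolute constant $C_1$, schedule $k$ has expected average regret at most

$$
69J\sqrt\nu+\rho_k\Big(C_1K^2r+\frac\Gamma2\Big)-\operatorname{avg}\Delta_k.
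$$

If $\Gamma\le2C_1K^2r$, take $k=J$, for which $\rho_k=1$. Otherwise, take $k$ attaining $\Gamma$. Then $\operatorname{avg}\Delta_k=\rho_k\Gamma$ exceeds the middle term.

In either case, some schedule has average regret at most $69J\sqrt\nu+2C_1K^2r$. Exponential weights adds $\sqrt{\ln J/(2N)}$, which proves the regret bound.

For i.i.d. instances, output $\mathbf a_t$ for a uniformly random $t$. Since $\mathbf a_t$ is independent of $P_t$, the risk bound follows. ∎

### 5.3 Lower Bound

Put $\mu=1$ if $K=1$, and $\mu=\lambda$ if $K\ge2$. Define

$$
\bar r=\lambda^{-(1-\beta_K)}N^{-\beta_K}\mu^{-1/(2^{K+1}-1)}.
$$

**Theorem 5.5 (Minimax lower bound).** *There are absolute constants $C_0,N_0$ such that the following holds. Suppose $N\ge N_0$, $K\le\log N$, $M\ge2\log_2(8\lambda)$ and $s\ge C_0K^{10}N$. For the rule that branches on the first free binary variable,*

$$
\mathfrak R\gtrsim\frac{H}{K^7\sqrt{\log N}}\big(N^{-1/2}+\bar r\big).
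$$

**Proof overview.** Appendix D proves the term $N^{-1/2}$. We may therefore assume $\bar r\ge N^{-1/2}$, which implies $\lambda\le N^{1/4}$. We construct distributions indexed by words and show that even the first letter of the word cannot be learned. We then bound the value of any pool that misses this letter.

Throughout, $R$ is the power of two in $[4\lambda,8\lambda)$.

**Step 1: Construction of hard instances.** We need two lemmas, proved in Appendices B and C. The first turns a list of concave functions into a MILP.

**Lemma 5.6 (Realization).** *Let $M\ge2\log_2R$, $s\ge\max\{4,s_0+2\}$ and $L>0$. There are an affine map $w:\Pi\to[-1,1]^{s_0}$ and a number $F\ge H/(16Ls_0)$ with the following property. Let each of $\varphi_1,\dots,\varphi_R$ be a minimum of finitely many affine functions with slopes in $[-L,L]^{s_0}$. Then some instance $P$ satisfies Assumption 4.1 and both of the following.*

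1. *Every $w^*\in[-1,1]^{s_0}$ has a preimage $\pi^*$, independent of the functions, such that $V_M(\pi^*,P)/F$ is at least the second smallest of the numbers $\varphi_a(w^*)$.*
2. *For every pool $\mathbf a$, at least half of the indices $a$ satisfy $V_{\lambda M}(\mathbf a,P)/F\le\max_{\pi\in\mathbf a}\varphi_a(w(\pi))$.*

**Lemma 5.7 (Codebook).** *Let $\mathcal Z$ be a finite set with at least two elements, and let $1/\delta$ be a positive integer. Put $\tau=\delta^2/(4R)$ and $I=\lceil4\delta^{-2}\ln(2|\mathcal Z|+1)\rceil$. Let $s'$ be a power of two with $s'\ge RI$ and $s'>64\tau^{-2}\ln|\mathcal Z|$. Let $0<\gamma\le(2I\ln(8s'))^{-1/2}$.*

*There are a map $E:\mathcal Z\times[I]\to[R]$, vectors $\mathsf v_y\in[-1,1]^{s'}$, and sign vectors $\phi_{i,a},\xi_y\in\{\pm1\}^{s'}$ such that:*

1. *$\langle\phi_{i,a},\mathsf v_y\rangle/s'=\gamma(\mathbf 1\{E(y,i)=a\}-1/R)$.*
2. *$|\langle\xi_y,\xi_{y'}\rangle|/s'\le\tau/4$ whenever $y\ne y'$.*
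3. *Every $p:\mathcal Z\to[0,\tau]$ of total mass at most one satisfies*

$$
\frac1I\sum_{i,a}\Big|\sum_yp(y)\big(\mathbf 1\{E(y,i)=a\}-1/R\big)\Big|\le\delta.
$$

*Parameters.* Let $\delta=1/(48K^2)$, $\tau=\delta^2/(4R)$ and $W=C_2\delta^{-2}\sqrt{\ln N}$, where $C_2$ is a large absolute constant. For $0\le l\le K$, put $x_l=(N\bar r)^{1-2^{-l}}\mu^{2^{-l}}$. This sequence is nondecreasing, and

$$
x_0=\mu,\qquad x_l^2=N\bar r\,x_{l-1},\qquad x_1\ge N^{1/4}\ge\lambda,\qquad\lambda\bar r\,x_K=1.
$$

For $l\in[K]$, set

$$
n_l=\lceil x_l^2\rceil,\qquad\gamma_l=\frac1{Wx_l},\qquad r=\frac{\delta\bar r}{3W},\qquad q_l=\frac{Rr}{\gamma_l},\qquad q_0=\frac r\tau.
$$

Here $\gamma_l$ and $r$ are unrelated to the quantities of Section 5.2. Taking $C_2\ge64$ gives $W\tau\ge2/\lambda$, and hence $\gamma_l\le\tau/2$. Also $q_0\le q_1$ and $q_l\le8\delta/3$, so $\sum_{l=0}^Kq_l\le1$.

*Words and points.* Let $\mathcal Z_l=[2^{n_1}]\times\dots\times[2^{n_l}]$ be the set of words of length $l$. Write $z_{\le l}$ for the prefix of length $l$ of a word $z$.

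Apply Lemma 5.7 to each $\mathcal Z_l$ with $\gamma=\gamma_l$, obtaining $I_l$ and $E_l$. We have $\ln|\mathcal Z_l|\le2Kx_l^2$ and $\lambda^2x_K^2=\bar r^{-2}\le N$. The hypotheses of the lemma therefore hold with a common $s'$ of order $K^9N$, once $C_2$ is large enough.

Let $s_0=2Ks'$, and write points of $[-1,1]^{s_0}$ as $w=(w^l,\tilde w^l)_{l\le K}$. Each $z\in\mathcal Z_K$ defines the point

$$
w_z=(\mathsf v_{z_{\le l}},\ \xi_{z_{\le l}})_{l\le K}.
$$

Let $\mathcal Q$ be the convex hull of these points. For $Z\subseteq\mathcal Z_l$, define

$$
\operatorname{pen}_Z(w)=\max\Big\{0,\ \max_{y\in Z}\frac{\langle\xi_y,\tilde w^l\rangle}{s'}-\frac\tau4\Big\},
$$

with $\operatorname{pen}_\emptyset=0$.

*Distributions.* The reference distribution $\mathcal D_0$ draws type $l\in\{0,\dots,K\}$ with probability $q_l$ and produces functions $\psi_1,\dots,\psi_R$ as follows. With the remaining probability, all $\psi_a$ are zero.

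- **Type 0.** Include each word of $\mathcal Z_1$ in $Z$ independently with probability $\zeta$. Here $\zeta=\tau$ if $K=1$, and $\zeta=1-\delta$ otherwise. Set $\psi_a=-\operatorname{pen}_Z$ for all $a$.
- **Type $l\ge1$.** Draw $i\in[I_l]$ and $a^*\in[R]$ uniformly. If $l<K$, call $y\in\mathcal Z_{l+1}$ *eligible* when $E_l(y_{\le l},i)=a^*$. Include each eligible word in $Z$ independently with probability $1-\delta$. If $l=K$, let $Z=\emptyset$. Set

$$
\psi_a(w)=\frac{\langle\phi_{i,a^*}-\phi_{i,a},\,w^l\rangle}{s'}-\operatorname{pen}_Z(w).
$$

For $z\in\mathcal Z_K$, the distribution $\mathcal D_z$ is the same, except that prefixes of $z$ are deleted from $Z$.

To obtain a MILP, apply Lemma 5.6 with $L=4/s'$ to

$$
\varphi_a=\psi_a-\frac2{s'}\operatorname{dist}_{\ell_1}(\cdot,\mathcal Q).
$$

Then $F\ge H/(128K)$. We measure all values in units of $F$.

At $w_z$, every penalty drawn from $\mathcal D_z$ vanishes. In type $l\ge1$, all but one of the $\psi_a(w_z)$ equal $\gamma_l\mathbf 1\{E_l(z_{\le l},i)=a^*\}$. By Lemma 5.6, the benchmark therefore has expected value at least

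$$
\sum_{l=1}^Kq_l\gamma_l/R=Kr.\tag{8}
$$

Each $\psi_a$ is $(2/s')$-Lipschitz in $\ell_1$. Hence $\varphi_a(w)\le\psi_a(w')$, where $w'$ is a nearest point of $\mathcal Q$. To bound the learner's value from above, we may thus replace its pool by $K$ points of $\mathcal Q$. Represent these points as mixtures of the $w_z$, with mixing distributions $p_1,\dots,p_K$ on $\mathcal Z_K$.

For such a distribution $p$, let $p(y)$ be the mass of the words with prefix $y$. Call a nonempty word $y$ *heavy* if $p(y)>\tau$. Prefixes of heavy words are heavy. By Lemma 5.7,

$$
y\in Z\text{ is heavy}\quad\Longrightarrow\quad\operatorname{pen}_Z(p)\ge p(y)-\tau/2\ge p(y)/2\ge\tau/2.\tag{9}
$$

**Step 2: Statistical indistinguishability.**

**Lemma 5.8.** *Draw $z$ uniformly and train on $\mathcal D_z^N$. With probability at least $1-1/(100K^2)$, no prefix of $z$ is heavy for any of $p_1,\dots,p_K$.*

*Proof.* We may reveal the type, $i$, $a^*$ and $Z$ of each training instance to the learner, and condition on its internal randomness. Let $\mathcal L$ be the set of heavy words of length one in its output. Then $|\mathcal L|\le K/\tau$, and it suffices to bound $\Pr(z_{\le1}\in\mathcal L)$.

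Let $L_z$ be the likelihood ratio of the sample with respect to $\mathcal D_0^N$. Suppose an instance would include a prefix $y$ of $z$ with probability $\zeta'$ under $\mathcal D_0$. Its factor in $L_z$ is then $\mathbf 1\{y\notin Z\}/(1-\zeta')$. All other instances contribute the factor one.

Under $\mathcal D_0$, distinct words are included independently, given the type, $i$ and $a^*$. So if the longest common prefix of $z$ and $z'$ has length $m$, then

$$
\mathbb E_0[L_zL_{z'}]\le\exp\Big(\sum_{l\le m}\kappa_l\Big),\qquad\kappa_1=\frac{Nq_0\zeta}{1-\zeta},\qquad\kappa_l=\frac{Nq_{l-1}}{R\delta}\quad(l\ge2).
$$

For $l\ge2$, we have $\kappa_l=N\bar r\,x_{l-1}/3$. If $K=1$, then $\kappa_1\le2Nr$. If $K\ge2$, then $\kappa_1\le N\bar r/(3W\tau)\le N\bar r\lambda/6$. In every case, $\kappa_l\le n_l/3$.

For $y\in\mathcal Z_1$, put $U_y=\mathbb E_z[\mathbf 1\{z_{\le1}=y\}L_z]$. By the Cauchy–Schwarz inequality,

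$$
\Pr(z_{\le1}\in\mathcal L)^2=\Big(\mathbb E_0\sum_{y\in\mathcal L}U_y\Big)^2\le\frac K\tau\,\mathbb E_0\sum_yU_y^2\le\frac K\tau\sum_{m=1}^K\prod_{l\le m}2^{-n_l}e^{\kappa_l}\le\frac{K^2}\tau e^{-n_1/3}.
$$

Since $n_1\ge\sqrt N$ and $1/\tau\lesssim K^4N^{1/4}$, the claim follows for $N\ge N_0$. ∎

**Step 3: Each multiplier earns at most one reward.** Call a heavy word *maximal* if it has no heavy proper extension. Let $\mathsf m_l(p)$ be the total mass of the maximal heavy words of length $l$. No maximal heavy word is a prefix of another, so

$$
\mathsf m(p):=\sum_l\mathsf m_l(p)\le1.
$$

**Lemma 5.9.** *Under $\mathcal D_z$, types $1,\dots,K$ contribute at most $2K^2r$ to the expected value of any pool. If no prefix of $z$ is heavy for any member, they contribute at most $r\sum_j\mathsf m(p_j)+r/12$.*

*Proof.* Fix a type $l\ge1$. With sums over $y\in\mathcal Z_l$, define

$$
\varepsilon_{i,a}(p)=\Big|\sum_{y\text{ not heavy}}p(y)\big(\mathbf 1\{E_l(y,i)=a\}-1/R\big)\Big|
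$$

and

$$
G(p)=\sum_{y\text{ heavy}}p(y)\,\mathbf 1\{E_l(y,i)=a^*\}\,\mathbf 1\{Z\text{ contains no heavy extension of }y\}.
$$

The heavy words contribute at most $\gamma_l$ to the linear part of $\psi_a$. If $Z$ contains a heavy word, then (9) gives a penalty of at least $\tau/2\ge\gamma_l$, which cancels this contribution. Whether or not this happens,

$$
\psi_a(p)\le\gamma_l\big(G(p)+\varepsilon_{i,a^*}(p)+\varepsilon_{i,a}(p)\big).
$$

The right side is nonnegative, so the maximum over the pool is at most the sum. Averaging over the indices supplied by Lemma 5.6 gives

$$
V_{\lambda M}\le\gamma_l\sum_{j=1}^K\Big(G(p_j)+\varepsilon_{i,a^*}(p_j)+\frac2R\sum_a\varepsilon_{i,a}(p_j)\Big).
$$

By Lemma 5.7, the last two terms have total expectation at most $3\delta/R$ for each $j$. We always have $\mathbb EG(p)\le1/R$. Since $q_l\gamma_l/R=r$, summing over $l$ proves the first claim.

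Now suppose no prefix of $z$ is heavy. A heavy word $y$ that is not maximal has a heavy extension of length $l+1$. Given $E_l(y,i)=a^*$, this extension avoids $Z$ with probability $\delta$. Hence $\mathbb EG(p)\le(\mathsf m_l(p)+\delta)/R$. Summing over $j$ and $l$, and using $4K^2\delta=1/12$, proves the second claim. ∎

**Step 4: Completing the proof.** Suppose no prefix of $z$ is heavy. By (8) and Lemma 5.9, the gap to the benchmark is at least

$$
r\sum_j\big(1-\mathsf m(p_j)\big)+\frac r\tau\,\mathbb E\big[\min_j\operatorname{pen}_Z(p_j)\mid\text{type }0\big]-\frac r{12}.
$$

We claim that the first two terms sum to at least $r/6$.

- If some $\mathsf m(p_j)$ is zero, the first term is at least $r$.
- Suppose $K\ge2$ and every $\mathsf m(p_j)$ is positive. Each member then has a heavy word of length one. With probability at least $1-K\delta\ge1/2$, all $K$ of these words lie in $Z$. By (9), the second term is at least $r/4$.
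- Suppose $K=1$. Each heavy word is the only heavy word in $Z$ with probability at least $\tau(1-\tau)^{1/\tau-1}\ge\tau/e$. By (9), the second term is at least $r\,\mathsf m(p_1)/6$.

The gap is thus at least $r/12$ on the event of Lemma 5.8. It is at least $-2K^2r$ otherwise. Its expectation over $z$ and the sample is at least $r/20$, so some $z$ gives

$$
\mathcal E(\hat{\mathbf a})\ge\frac{Fr}{20}\gtrsim\frac{H\bar r}{K^7\sqrt{\log N}}.
$$

This proves Theorem 5.5. ∎

## 6 Trading Solver Work for Samples

### 6.1 Minimax Optimality

In this subsection, assume the hypotheses of Theorem 5.5 and that $\lambda M$ is at most polynomial in $N$. Both corollaries follow by comparing Theorems 5.3 and 5.5.

**Corollary 6.1 (More multipliers).** *For $\lambda=1$,*

$$
\mathfrak R=\tilde\Theta\Big(HN^{-\frac{2^K-1}{2^{K+1}-1}}\Big).
$$

*To obtain $\mathfrak R=\tilde O(H/\sqrt N)$, it suffices to take $K=\lceil\log_2\log N\rceil$, and it is necessary that $K\ge(1-o(1))\log_2\log N$.*

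The second statement holds because $N^{-\beta_K}=N^{-1/2}\cdot N^{1/(2^{K+2}-2)}$.

**Corollary 6.2 (More nodes).** *For $K=1$,*

$$
\mathfrak R=\tilde\Theta\Big(\frac H{\sqrt N}+\frac H{(\lambda^2N)^{1/3}}\Big).
$$

*Up to logarithmic factors, the smallest $\lambda$ that recovers the root rate is $N^{1/4}$ when $K=1$. For $K\ge2$, it lies between $N^{1/(2^{K+1}+2)}$ and $N^{1/2^{K+1}}$.*

Each additional multiplier thus replaces the required node overhead by roughly its square root. The table lists the first cases, omitting logarithmic factors.

| $K$ | $\mathfrak R/H$ at $\lambda=1$ | Instances for error $\epsilon H$ | $\lambda$ needed for the root rate |
|---|---|---|---|
| 1 | $N^{-1/3}$ | $\epsilon^{-3}$ | $N^{1/4}$ |
| 2 | $N^{-3/7}$ | $\epsilon^{-7/3}$ | between $N^{1/10}$ and $N^{1/8}$ |
| 3 | $N^{-7/15}$ | $\epsilon^{-15/7}$ | between $N^{1/18}$ and $N^{1/16}$ |
| $\lceil\log_2\log N\rceil$ | $N^{-1/2}$ | $\epsilon^{-2}$ | $1$ |

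### 6.2 Stochastic Gradient Ascent along the Search

The empty script defines an efficient algorithm. It runs one search per instance and takes a projected step along the mean supergradient of the selected nodes.

**Proposition 6.3.** *This algorithm uses one multiplier and has average regret at most $H(N^{-1/2}+2/\lambda)$.*

*Proof.* After rescaling, Lemma 5.2 applies in every round with $\gamma=1$. Inequality (2) with no hints gives $\operatorname{avg}\langle\bar g,\pi^*-\pi_t\rangle\le N^{-1/2}$. ∎

**Remark 6.4 (Training at the root is not enough).** Apply Lemma 5.6 with $s_0=L=1$, $\varphi_1(w)=w-3$, and $\varphi_a(w)=-w$ for $a\ge2$. By the construction in Appendix B, every maximizer of the root bound has $w=1$, and hence $V_{\lambda M}\le-F$. The point $w=-1$ achieves $V_M\ge F$. Exact optimization at the root therefore loses at least $H/8$ on this single instance.

## 7 Conclusion and Future Works

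We determined the minimax rate for learning Lagrangian multipliers when they are judged by the bound that best-first search proves. The exponent depends on the number of multipliers evaluated per node. About $\log_2\log N$ of them recover the rate of the concave root problem, whereas a single multiplier needs a polynomially larger tree.

Several questions remain open. For $K\ge2$ and polynomially large $\lambda$, our bounds differ by the factor $\lambda^{1/(2^{K+1}-1)}$. The optimal learner takes exponential time, and the hard instances have exponentially many continuous variables. We do not know the rates for efficient learners or for instances of polynomial size. Finally, our pool is fixed during the search, and the branching rule does not depend on it. Reoptimizing multipliers at each node, or branching on their subproblem solutions, may lead to different trade-offs.

## Appendix A. Proof of Lemma 3.1

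Let $q^{(j)}$ denote the marginal of a distribution $q$ on the first $j$ coordinates. Define

$$
\Psi(q,p)=\sum_j\eta_j^{-1}\mathrm{KL}(q^{(j)}\|p^{(j)}),\qquad\Phi_t(q)=\sum_j\mathbb E_q[f_{j,t}-\eta_jf_{j,t}^2]-\Psi(q,p_t).
$$

Start with $p_1$ uniform, and let $p_{t+1}$ maximize $\Phi_t$. The entropy term for $j=J$ forces the maximizer to have full support. Since $\Psi$ is a Bregman divergence, first-order optimality gives

$$
\Phi_t(q)=\Phi_t(p_{t+1})-\Psi(q,p_{t+1})\qquad\text{for all }q.
$$

Apply the Gibbs variational inequality to each marginal, and use $e^{x-x^2}\le1+x$ for $|x|\le1/2$. This yields

$$
\Phi_t(p_{t+1})\le\sum_j\eta_j^{-1}\ln\mathbb E_{p_t}e^{\eta_jf_{j,t}-\eta_j^2f_{j,t}^2}\le\sum_j\mathbb E_{p_t}f_{j,t}.
$$

Take $q$ to be the point mass at $\omega$ and sum over $t$. The divergences telescope, and $\Psi(q,p_1)=\sum_j\eta_j^{-1}\ln|\Omega_1\times\dots\times\Omega_j|$. ∎

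## Appendix B. Proof of Lemma 5.6

**Scaling.** Let $q=\lfloor(s-2)/s_0\rfloor\ge s/(4s_0)$. Choose $s_0$ disjoint groups of $q$ coordinates among the first $s-2$ multipliers. Let $w_k(\pi)$ be the mean of $2\pi_i/\pi_{\max}-1$ over group $k$. Put $F=B\pi_{\max}q/(2L)$, so that $F\ge H/(16Ls_0)$. We can then write

$$
F\varphi_a(w(\pi))=\min_{\rho\ge1}\big(c_{a,\rho}+g_{a,\rho}^\top\pi_{1:s-2}\big),\qquad\|g_{a,\rho}\|_\infty\le B.
$$

For each $a$, add a piece $\rho=0$ with $g_{a,0}=0$ and $c_{a,0}=U$. Here $U$ is an upper bound for all the functions $F\varphi_a$ on the cube.

**The instance.** Put $m=M-\log_2R\ge M/2$. The binary variables, in branching order, are $\log_2R$ selector bits $\sigma_k$, then $m-1$ dummy variables, and finally a variable $y$. There is one continuous variable $x_{a,\rho}\ge0$ for each piece. The objective is $\sum c_{a,\rho}x_{a,\rho}$.

Identify $[R]$ with bit strings. The non-coupling constraints are as follows.

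- The dummy variables are zero, and $\sum_{a,\rho}x_{a,\rho}=1$.
- If bit $k$ of $a$ is one, then $\sum_\rho x_{a,\rho}\le\sigma_k$. Otherwise, $\sum_\rho x_{a,\rho}\le1-\sigma_k$.

With $\bar x=\sum_ax_{a,0}$, the $s$ coupling constraints are

$$
-\sum_{a,\rho}g_{a,\rho}x_{a,\rho}\ge0,\qquad\frac B4(\bar x+2y)\ge\frac B4,\qquad\frac B4(\bar x-2y)\ge-\frac B4.
$$

Assumption 4.1 holds. The last two constraints force $\bar x=1$, so every feasible solution costs $U$.

**Node bounds.** The last two constraints contribute

$$
\frac B4\big[\pi_{s-1}(1-2y-\bar x)+\pi_s(2y-1-\bar x)\big]
$$

to the Lagrangian. While $y$ is free, the minimum of this expression over $y$ is at most zero. It is zero when $\pi_{s-1}=\pi_s=0$.

For each $a$, there is a path of $m$ nodes at which the selector equals $a$, all fixed dummies are zero, and $y$ is free. These nodes have bound at most $F\varphi_a(w(\pi))$. A node with a free selector bit has bound at most the minimum of these values over its consistent indices $a$. Both statements are equalities when $\pi_{s-1}=\pi_s=0$. All other nodes have bound $U$ or $+\infty$.

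**The two claims.** For the first claim, choose a preimage $\pi^*$ whose last two coordinates are zero. Only one path and its ancestors can have bounds below the second smallest $F\varphi_a(w^*)$. These are $m+\log_2R=M$ nodes, so Proposition 5.1 gives the claim.

If the second claim failed, more than $mR/2\ge\lambda M$ nodes would have bounds strictly below $V_{\lambda M}(\mathbf a,P)$. This contradicts Proposition 5.1. ∎

## Appendix C. Proof of Lemma 5.7

Take the $\phi_{i,a}$ to be distinct rows of a Hadamard matrix of order $s'$. For each of $2|\mathcal Z|$ candidates $y$, choose all values $E(y,i)$ independently and uniformly. Put

$$
\mathsf v_y=\gamma\sum_i\Big(\phi_{i,E(y,i)}-\frac1R\sum_a\phi_{i,a}\Big).
$$

Orthogonality gives the first property.

By Hoeffding's inequality, a given coordinate of $\mathsf v_y$ leaves $[-1,1]$ with probability at most $2e^{-1/(2I\gamma^2)}\le1/(4s')$. Each candidate therefore leaves the cube with probability at most $1/4$. By Markov's inequality, at least $|\mathcal Z|$ candidates lie in the cube with probability at least $1/2$.

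The expression in the third property is convex in $p$, and $1/\tau$ is an integer. It therefore suffices to consider $p=\tau\mathbf 1_Y$ for sets $Y$ of at most $1/\tau$ candidates. For such $p$, the expression equals

$$
\max_{T_1,\dots,T_I\subseteq[R]}\ \frac{2\tau}I\sum_i\sum_{y\in Y}\big(\mathbf 1\{E(y,i)\in T_i\}-|T_i|/R\big).
$$

For fixed $Y$ and $(T_i)$, Hoeffding's inequality bounds the probability of exceeding $\delta$ by $e^{-\delta^2I/(2\tau)}$. The total failure probability is at most

$$
(2|\mathcal Z|+1)^{1/\tau}\,2^{RI}\,e^{-\delta^2I/(2\tau)}\le(2/e)^{RI}<1/4.
$$

Some outcome thus has the third property and at least $|\mathcal Z|$ candidates in the cube. Keep $|\mathcal Z|$ of those candidates. The third property passes to subsets.

Finally, choose the $\xi_y$ independently and uniformly. The second property fails with probability at most $|\mathcal Z|^2e^{-s'\tau^2/32}<1$. ∎

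## Appendix D. The Term $N^{-1/2}$ in Theorem 5.5

The lower bound of Le et al. (2026) does not cover pools, so we give a separate construction.

Let $s_0\in[2N,4N)$ be a power of two, and let $\phi_1,\dots,\phi_{s_0}$ be the rows of a Hadamard matrix. Draw $z_1,\dots,z_{s_0}$ independently and uniformly from $2K$ equally spaced points of $[-1,1]$, including the endpoints. Put $\gamma=(2s_0\ln(32Ks_0))^{-1/2}$.

An instance draws $i\in[s_0]$ uniformly and applies Lemma 5.6, with $L=1/s_0$, to

$$
\varphi_a(w)=-\big|\langle\phi_i,w\rangle/s_0-\gamma z_i\big|\qquad(a\in[R]).
$$

Then $F\ge H/16$, and we measure values in units of $F$.

By Hoeffding's inequality, $w^*=\gamma\sum_iz_i\phi_i$ lies in the cube except with probability $1/(16K)$. When it does, the benchmark has value at least zero. Otherwise, $w=0$ gives value at least $-\gamma$. The expected benchmark is thus at least $-\gamma/(16K)$.

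The test index $i$ is absent from the sample with probability at least $1/2$. In that case, $z_i$ is independent of the pool. For each pool member $w$, the number $\langle\phi_i,w\rangle/s_0$ is within $\gamma/(2K)$ of at most one of the $2K$ possible values of $\gamma z_i$. With conditional probability at least $1/2$, every member therefore has value at most $-\gamma/(2K)$.

The learner's value is never positive, so its expectation is at most $-\gamma/(8K)$. Hence

$$
\mathfrak R\ge\frac{F\gamma}{16K}\gtrsim\frac H{K\sqrt{N\log N}}.\qquad∎
$$
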